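# Short Proof of Chance Constraint Satisfaction for Safe Exploration under Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent that explores on a physical system can drive it into unsafe states, so the risk should be bounded before learning starts. Okawa, Sasaki, Yanami and Namerikawa proposed an exploration method for partially known systems with Gaussian disturbance. Their main theorem states that the method satisfies linear state constraints with a prescribed probability at every timestep. Their proof uses an auxiliary Markov chain and an induction in three stages. In this study, we prove the same theorem, with the same constants, by replacing that analysis with a one-line inequality for the last time at which the state is safe. The argument needs no Markov property. It also covers the time-varying safety levels that the method uses, which the original lemma does not.

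## 1 Introduction

Reinforcement learning (RL) improves a policy by trying inputs whose effects are uncertain, and limiting the resulting risk is the subject of safe RL [5]. One quantitative requirement is a chance constraint: at each timestep, the state must lie in a given safe set with probability at least $\eta$. Okawa, Sasaki and Iwane [8] met this requirement for systems without disturbance by switching between exploratory and conservative inputs.

Okawa, Sasaki, Yanami and Namerikawa [9] later extended the approach to Gaussian disturbance. Under their method, a state that is safe at time $k$ stays safe for one more step with probability at least $p_k=(\eta/\xi^k)^{1/\tau}$. A state that has just left the safe set returns within $\tau$ steps with probability at least $\xi$. Their main theorem [9, Theorem 2] asserts the chance constraint at every time. The difficulty is to pass from these two conditional guarantees to an unconditional one, since the state may leave and return many times.

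In this study, we give a simpler proof of that theorem. We make two contributions.

- We show that, for a fixed time $k$, the probabilities of the nested events "the state is safe at some time in $[t,k]$" satisfy a first-order inequality in $t$. Multiplying these inequalities gives the theorem.
- We prove the inequality for arbitrary random sequences and time-varying levels. It therefore applies directly to the closed loop, whatever algorithm updates the policy.

After a comparison with earlier work, Sections 2 and 3 restate the problem and the method. Section 4 presents two lemmas and the theorem, Section 5 discusses their scope, and Section 6 concludes. Appendix A contains the complete proofs.

### Comparison with related works

The only earlier proof of the theorem that we know is the one in [9]. Our numbering and comments refer to the arXiv preprint. Its central step [9, Lemma 2] extends the Markov chain argument of [8, Lemma 1]. It records the time spent outside the safe set in a chain with $\tau+2$ states, expresses the occupation probabilities by sums of products of transition probabilities, and treats $k\le\tau$, $k=\tau+1$ and $k>\tau+1$ in turn. The outcome is the lower bound $\xi^kp^\tau$ for a constant one-step level $p$. Our proof needs neither the chain nor this induction.

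It also settles two points left open by that argument. First, the chain has constant transition probabilities, whereas the probability of staying safe depends on the position of the state and on the current policy. Second, obtaining $\eta$ from $\xi^kp^\tau$ requires $p=p_k$, but the transitions before time $k$ are guaranteed only at the smaller levels $p_0,\dots,p_{k-1}$. The admissible choice $p=p_0$ gives only $\xi^k\eta$. Our Lemma 2 gives the asserted value $\eta$.

The tools we use are classical. The one-step estimate in Lemma 1 combines the Gaussian quantile bound [2, Section 4.4.2] with the union bound, as in [8, 9]. We only shorten its presentation. Decomposing a path at its last visit to a set is standard for Markov chains [3] and in renewal theory [4]. Writing a survival probability as a product of one-step factors is equally standard [6].

If the gaps between safe times were independent with a common distribution function $F$, our argument would bound the renewal probability at time $k$ from below by $F(1)\cdots F(k)$. We claim no novelty for that case; see [1, 7] for lower bounds on renewal sequences. What we add is the observation that this last-visit argument works without renewal structure and yields exactly the guarantee stated in [9].

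## 2 Problem formulation

The controlled object of [9] is

$$
x_{k+1}=f(x_k)+G(x_k)u_k+w_k, \tag{1}
$$

with observed state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, disturbance $w_k\in\mathbb R^n$, and unknown functions $f$ and $G$. The safe set and the event of being safe at time $k$ are

$$
\mathcal X_s:=\{x\in\mathbb R^n : h_j^\top x\le d_j,\ j=1,\dots,n_c\},
\qquad S_k:=\{x_k\in\mathcal X_s\}.
$$

The system starts from $x_0\in\mathcal X_s$. Given a horizon $T$ and a level $\eta\in(0.5,1)$, the requirement is

$$
\Pr(S_k)\ge\eta,\qquad k=1,\dots,T. \tag{2}
$$

An RL algorithm updates the parameter $\theta_k$ of a deterministic base policy $\mu(\cdot\,;\theta_k)$. Its cost function and update rule play no role below. An exploratory input has the form

$$
u_k=\mu(x_k;\theta_k)+\varepsilon_k,\qquad \varepsilon_k\sim\mathcal N(0,\Sigma_k). \tag{3}
$$

We write $\mathcal F_k$ for the history just before $\varepsilon_k$ and $w_k$ are drawn. It includes $x_0,\dots,x_k$, $\theta_k$ and $\Sigma_k$. Distributions specified at time $k$ are conditional on $\mathcal F_k$.

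Fix a positive integer $\tau$. The four assumptions of [9] are the following.

**Assumption 1.** A linear approximation $x_{k+1}\simeq Ax_k+Bu_k+w_k$ of (1) is available.

**Assumption 2.** The disturbance has distribution $\mathcal N(\mu_w,\Sigma_w)$ with known parameters. When (3) is used, $\varepsilon_k$ and $w_k$ are uncorrelated components of a normal vector.

**Assumption 3.** For the error $e(x,u):=f(x)+G(x)u-Ax-Bu$, finite constants $\bar\delta_j$ and $\bar\Delta_j$ are known such that, for all $x$, $u$ and $j$,

$$
|h_j^\top e(x,u)|\le\bar\delta_j,\qquad
|h_j^\top(A^{\tau-1}+\dots+A+I)\,e(x,u)|\le\bar\Delta_j .
$$

**Assumption 4.** For every $j$, $h_j^\top B\ne0$.

Conditioning on the past and joint normality are implicit in [9], where the proof of Lemma 1 fixes $x_k$ and $\theta_k$ and treats $(u_k,w_k)$ as a normal vector. We return to this point in Section 5.

## 3 Safe exploration method of Okawa et al.

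Fix $\xi$ with $\eta^{1/T}<\xi<1$. For $0\le k<T$, put

$$
p_k:=\Big(\frac{\eta}{\xi^k}\Big)^{1/\tau},\qquad
z_k:=\Phi^{-1}\Big(1-\frac{1-p_k}{n_c}\Big),\qquad
\hat x_{k+1}:=Ax_k+B\mu(x_k;\theta_k)+\mu_w,
$$

where $\Phi$ is the standard normal distribution function. Since $0.5<\eta<\xi^T$ and $\xi<1$, we have

$$
0.5<p_0\le p_1\le\dots\le p_{T-1}<1, \tag{4}
$$

and hence $z_k>0$. Call a covariance matrix $\Sigma$ *admissible at time $k$* if

$$
h_j^\top\hat x_{k+1}+\bar\delta_j+z_k\sqrt{h_j^\top(B\Sigma B^\top+\Sigma_w)h_j}\ \le\ d_j,
\qquad j=1,\dots,n_c. \tag{5}
$$

The method distinguishes three cases.

- **(i)** If $x_k\in\mathcal X_s$ and $\Sigma=0$ is admissible, use (3) with any admissible $\Sigma_k$.
- **(ii)** If $x_k\in\mathcal X_s$ and $\Sigma=0$ is not admissible, use $u_k^{stay}$.
- **(iii)** If $x_k\notin\mathcal X_s$, use $u_k^{back}$.

In [9], the square root in (5) is written as a Euclidean norm, and the inequality is imposed for both signs of $\bar\delta_j$. The inequality with the plus sign implies the other, so the rules are the same.

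The inputs in cases (ii) and (iii) are specified by their effects.

**Definition 1.** At a time $k$ with $x_k\in\mathcal X_s$, a *conservative input of the first kind* is an input $u_k^{stay}$ under which $\Pr(S_{k+1}\mid\mathcal F_k)\ge p_k$.

**Definition 2.** At a time $k$ with $x_k\notin\mathcal X_s$, a *sequence of conservative inputs of the second kind* is a sequence $u_k^{back},\dots,u_{k+\tau-1}^{back}$ under which

$$
\Pr(S_{k+1}\cup\dots\cup S_{k+\tau}\mid\mathcal F_k)\ge\xi .
$$

The formula in [9, Definition 2] asks that one of these $\tau$ events alone have probability at least $\xi$, which implies the condition above.

As in [9, Lemma 2], a sequence is started whenever the state leaves $\mathcal X_s$. It is followed until the state returns or the sequence ends. Stopping at the first return does not change whether a return occurs. The inputs applied after an unsuccessful sequence, while the state remains unsafe, do not matter for our proof.

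## 4 Theoretical guarantee through the last safe time

Subsection 4.1 bounds the risk of one exploratory step. Subsection 4.2 turns conditional guarantees into an unconditional one. Subsection 4.3 combines the two.

### 4.1 Theoretical result on one exploratory step

We begin with case (i).

**Lemma 1.** *Under Assumptions 1–3, $\Pr(S_{k+1}\mid\mathcal F_k)\ge p_k$ whenever case (i) applies at time $k$.*

See Appendix A.1 for the proof. Condition (5) leaves a margin of $z_k$ standard deviations in each constraint, so each of the $n_c$ constraints fails with probability at most $(1-p_k)/n_c$.

### 4.2 Theoretical result on the last safe time

The next lemma concerns arbitrary events and numbers, and does not involve the dynamics.

**Lemma 2.** *Let $S_0,\dots,S_T$ be events with $\Pr(S_0)=1$, let $\tau$ be a positive integer, and let $\xi,p_0,\dots,p_{T-1}\in(0,1]$. Suppose that*

$$
\Pr(S_{t+1}\mid S_t)\ge p_t\qquad(0\le t<T), \tag{6}
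$$

$$
\Pr(S_{t+1}\cup\dots\cup S_{t+\tau+1}\mid S_t)\ge\xi\qquad(0\le t<T-\tau). \tag{7}
$$

*Then, for $1\le k\le T$ and $r:=\max\{k-\tau,0\}$,*

$$
\Pr(S_k)\ge\xi^{\,r}\,p_r\,p_{r+1}\cdots p_{k-1}. \tag{8}
$$

See Appendix A.2 for the proof. The conditional probabilities are defined, because (6) gives $\Pr(S_t)>0$ successively.

To interpret (8), let $L$ be the last safe time in $[0,k]$, so that $S_k=\{L=k\}$. Given $L\ge t$, we have $L\ge t+1$ with probability at least $p_t$. If a full recovery attempt fits between $t$ and $k$, this probability is also at least $\xi$. The right side of (8) contains one such factor for each $t$. With $\xi=1$ and constant $p_t=p$, the lemma also recovers the bound $p^\tau$ of [8, Lemma 1].

### 4.3 Main theoretical result: chance constraint satisfaction at every time

We can now establish the main theorem of [9].

**Theorem 1** ([9, Theorem 2]). *For any $\eta\in(0.5,1)$, under Assumptions 1–4, the system (1) controlled by the method of Section 3 satisfies $\Pr\{x_k\in\mathcal X_s\}\ge\eta$ for all $k=1,\dots,T$.*

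*Sketch of Proof.* Lemma 1 and Definition 1 give (6), and Definition 2 gives (7). By (4), the right side of (8) is at least $\xi^rp_r^\tau=\eta$. Appendix A.3 supplies the details. ∎

Neither Assumption 4 nor the constants $\bar\Delta_j$ enter the proof. Normality is used only in Lemma 1, so for another noise distribution it suffices to verify (6) and (7).

## 5 Limitations

As in [9], the theorem concerns a method whose conservative inputs satisfy Definitions 1 and 2. Their construction is the subject of a separate statement [9, Theorem 1]. Neither the original proof of the main theorem nor ours uses that statement, and we do not address it.

The joint normality made explicit in Assumption 2 cannot be weakened to uncorrelated normal marginals. Take $x_{k+1}=u_k+w_k$ on $\mathbb R$, with an exact model, zero base policy, $x_0=0$ and $w_0\sim\mathcal N(0,1)$. Let $T=\tau=1$, $\eta=\Phi(2)$ and $\mathcal X_s=(-\infty,2\sqrt2\,]$, so that $\Sigma_0=1$ is admissible. If $s$ is an independent fair sign, then $\varepsilon_0=sw_0$ is standard normal and uncorrelated with $w_0$. However,

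$$
\Pr\{x_1\notin\mathcal X_s\}=\tfrac12\big(1-\Phi(\sqrt2)\big)\approx0.039,
$$

which exceeds $1-\eta\approx0.023$.

## 6 Conclusion

We proved the safety guarantee of Okawa, Sasaki, Yanami and Namerikawa with its original method and constants. Apart from a standard Gaussian estimate, the proof rests on one inequality between nested events. That inequality replaces the Markov chain analysis and accommodates both policy updates and time-varying safety levels.

# Appendix

## A Proofs of the lemmas and the theorem

### A.1 Proof of Lemma 1

Condition on $\mathcal F_k$. By Assumption 2, $Z_j:=h_j^\top(B\varepsilon_k+w_k-\mu_w)$ is normal with mean zero and variance $\sigma_j^2:=h_j^\top(B\Sigma_kB^\top+\Sigma_w)h_j$. By (1), (3), Assumption 3 and (5),

$$
h_j^\top x_{k+1}=h_j^\top\hat x_{k+1}+h_j^\top e(x_k,u_k)+Z_j\ \le\ d_j-z_k\sigma_j+Z_j .
$$

Thus constraint $j$ can fail only if $Z_j>z_k\sigma_j$. This event has probability $1-\Phi(z_k)=(1-p_k)/n_c$ if $\sigma_j>0$, and probability zero if $\sigma_j=0$. Summing over $j$ shows that $S_{k+1}$ fails with probability at most $1-p_k$. ∎

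### A.2 Proof of Lemma 2

Fix $k$ and put $E_t:=S_t\cup\dots\cup S_k$ for $0\le t\le k$. Let $a_t:=\xi$ for $0\le t<r$, and $a_t:=p_t$ for $r\le t<k$.

We have $\Pr(E_{t+1}\mid S_t)\ge a_t$. For $t<r$ this follows from (7), since $t+\tau+1\le k$. For $t\ge r$ it follows from (6). Because $E_t=S_t\cup E_{t+1}$,

$$
\Pr(E_t)-\Pr(E_{t+1})=\Pr(S_t\setminus E_{t+1})\le(1-a_t)\Pr(S_t)\le(1-a_t)\Pr(E_t).
$$

Hence $\Pr(E_{t+1})\ge a_t\Pr(E_t)$. Since $\Pr(E_0)=1$ and $E_k=S_k$, we obtain $\Pr(S_k)\ge a_0\cdots a_{k-1}$, which is (8). ∎

### A.3 Proof of Theorem 1

On $S_t$, case (i) or case (ii) applies, so $\Pr(S_{t+1}\mid\mathcal F_t)\ge p_t$ by Lemma 1 or Definition 1. Averaging over $S_t\in\mathcal F_t$ gives (6).

Let $0\le t<T-\tau$. On $S_t$, either $S_{t+1}$ occurs or a sequence as in Definition 2 starts at time $t+1$. In both cases,

$$
\Pr(S_{t+1}\cup\dots\cup S_{t+\tau+1}\mid\mathcal F_{t+1})\ge\xi .
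$$

Averaging over $S_t\in\mathcal F_{t+1}$ gives (7).

Since $x_0\in\mathcal X_s$, Lemma 2 applies. For $1\le k\le T$ and $r=\max\{k-\tau,0\}$, inequality (4) and $k-r\le\tau$ give

$$
\Pr(S_k)\ \ge\ \xi^{\,r}p_r\cdots p_{k-1}\ \ge\ \xi^{\,r}p_r^{\,k-r}\ \ge\ \xi^{\,r}p_r^{\,\tau}\ =\ \eta .
$$

This is (2). ∎
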